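\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tol}{tol}

\title{The exact threshold for robust onset-free high-frequency stimulation
of a FitzHugh--Nagumo neuron with slow recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A slow amplitude ramp is known to switch on high-frequency stimulation of a
FitzHugh--Nagumo neuron without an onset action potential, under hypotheses that
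include stability at every intermediate amplitude. We determine how far this
stability hypothesis can be relaxed. We work with the averaged system, assume stable
initial and final states, and let the recovery rate $\eps$ tend to zero. An envelope,
bounded by the final amplitude but of arbitrary shape and duration, is judged by the
largest worst-case disturbance current under which the averaged voltage never becomes
positive. Two explicit thresholds $\beta_*<\beta_0$ appear for the adaptation
parameter $\beta$. For $\beta<\beta_0$, every monotone ramp has exponentially small
tolerance. For $\beta_*<\beta<\beta_0$, a modulated envelope nevertheless has
tolerance bounded away from zero. For $\beta<\beta_*$, the best tolerance over all
envelopes is $\exp(-(K+o(1))/2\eps)$, where $K>0$ is an explicit integral. Both the
constructions and the obstructions pass to the original system at sufficiently high
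carrier frequency.
\end{abstract}

\noindent{\bf AMS subject classifications 2020:} 37N25, 34E17, 92C20.

\section{Introduction}

Kilohertz currents can stop action potentials from propagating along a nerve, but the
nerve tends to fire while the current is being switched on. This onset response limits
the medical use of high-frequency biphasic stimulation (HFBS). A natural remedy is to
raise the amplitude gradually. It has failed in some experiments \cite{Miles} and
succeeded in others \cite{Pena}, so one would like to know for which neurons any choice
of amplitude envelope can work.

We study this question for the FitzHugh--Nagumo (FHN) system
\begin{equation}\label{FHN}
\left\{\begin{array}{l}
\dot v=v-v^3/3-w+\rho\,\omega\,S(t)\cos(\omega t)+d(t),\\
\dot w=\eps(v-\gamma w+\beta),
\end{array}\right.
\end{equation}
with $\eps,\beta,\gamma,\rho>0$. The envelope $S$ goes from $0$ to $1$, and $d$ is an
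unknown small current. For large $\omega$, the pair $(v-\rho S\sin(\omega t),w)$ is
approximated by the solution of the partially averaged system (PAS)
\begin{equation}\label{PAS}
\left\{\begin{array}{l}
\dot V=(1-u(t))V-V^3/3-W+d(t),\\
\dot W=\eps(V-\gamma W+\beta),
\end{array}\right.
\qquad u=US^2,\quad U=\rho^2/2 .
\end{equation}
For constant $u$ and $d=0$, this system has exactly one equilibrium with negative
voltage. We denote that voltage by $V^e(u)$.

Cerpa, Corrales, Courdurier, Medina and Paduro \cite[Theorem 1]{CCMMP} proved that a
slow linear ramp avoids the onset response. Their central hypothesis, Condition C1,
includes the stability inequality
\begin{equation}\label{stab}
V^e(u)^2+u-1>0
\end{equation}
for every $u\in[0,U]$. This inequality can hold at $u=0$ and $u=U$ and fail on a window
of intermediate amplitudes, which every envelope has to cross. We determine when the
crossing can be made robustly, meaning with a tolerance to $d$ that stays bounded away
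from zero as $\eps\to0$. The window opens when $\beta$ falls below a value $\beta_0$,
but the answer is governed by a smaller value $\beta_*$. Under the hypotheses of
Definition \ref{hyp}, our results can be summarized as follows.

\begin{theoremA}[Modulation can succeed where every ramp fails]
If $\beta_*<\beta<\beta_0$, no monotone envelope avoids the onset response robustly,
however slow it is. An envelope that repeatedly turns the carrier almost off and on
again does avoid it robustly.
\end{theoremA}

\begin{theoremB}[No envelope is robust below the second threshold]
If $\beta<\beta_*$, then for every envelope some disturbance that is exponentially
small in $1/\eps$ produces an action potential. The optimal exponent is given by an
explicit integral.
\end{theoremB}

\subsection{Main Results}

Let $P_0$ and $P_1$ be the equilibria with negative voltage for $u=0$ and $u=U$.

\begin{definition}[Envelopes and tolerance]
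An \emph{envelope} is a Lipschitz function $S:[0,\infty)\to[0,1]$ such that $S(0)=0$
and $S=1$ on $[T,\infty)$ for some finite \emph{duration} $T$. A \emph{ramp} is a
nondecreasing envelope.

Fix a detection level $\theta\ge0$ for action potentials. We say that $S$
\emph{tolerates} $\delta\geq 0$ if, for every measurable $d$ with $|d|\le\delta$, the
solution of \eqref{PAS} starting at $P_0$ satisfies $V(t)\le\theta$ for all $t\ge0$.
Let $\tol_\eps(S)$ be the supremum of these $\delta$, or $0$ if there is none, and set
\[
\Delta(\eps)=\sup_{S\text{ envelope}}\tol_\eps(S),\qquad
\Delta^{\uparrow}(\eps)=\sup_{S\text{ ramp}}\tol_\eps(S).
\]
\end{definition}

No bound is placed on the duration or on the slope, and the envelope may depend on
$\eps$.

\begin{definition}[Hypotheses]\label{hyp}
The parameters $(\beta,\gamma,\rho,\theta)$ are fixed and satisfy:
\begin{enumerate}[label=\textup{(H\arabic*)}]
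\item\label{H1} Inequality \eqref{stab} holds at $u=0$ and at $u=U$.
\item\label{H2} $0<1-\frac1{2\gamma}<U$.
\item\label{H3} $\theta^3/3-(1-U)\theta\le2\beta^3/3$.
\end{enumerate}
\end{definition}

Hypothesis \ref{H2} only discards cases in which there is no window to cross (Remark
\ref{nowindow}). Hypothesis \ref{H3} always allows the level $\theta=0$ used in
\cite{PCS}. If $\rho^2\le4/3$, it also allows the level $\theta=1$ used in the
simulations of \cite{CCMMP}.

\begin{definition}[Thresholds and exponent]\label{thresholds}
For $0<y<2/3$, let $\ell(y)<1<L(y)$ be the positive roots of $x-x^3/3=y$, and put
\[
p=\sqrt{\frac{3-L^2}{2}},\qquad M(y)=\frac{p\,(p+2L)}{2p+L}.
\]
The two thresholds are
\[
\beta_0=\frac{\sqrt2}{3\sqrt\gamma},\qquad
\beta_*=\max_{0<y<2/3}\big(M(y)-\gamma y\big).
\]
With $g(y)=\beta+\gamma y$ and $J_*=\{y\in(0,2/3):g(y)\le M(y)\}$, the exponent is
\[
K=\int_{J_*}\kappa(y)\,dy,\qquad
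\kappa(y)=\min_{\ell(y)\le x<g(y)}\frac{y/x-2x^2/3}{g(y)-x}.
\]
\end{definition}

Section \ref{sec:frozen} shows that these quantities are well defined, and that
\eqref{stab} holds on all of $[0,U]$ exactly when $\beta>\beta_0$. Our first theorem
says that, for robust ramps, the threshold $\beta_0$ cannot be lowered.

\begin{theorem}[Ramps]\label{thm1}
Assume \ref{H1}--\ref{H3}.
\begin{enumerate}[(i)]
\item If $\beta>\beta_0$, then $\liminf_{\eps\to0}\Delta^\uparrow(\eps)>0$.
\item If $\beta<\beta_0$, there is $c>0$ such that
$\Delta^\uparrow(\eps)\le e^{-c/\eps}$ for all small $\eps$.
\end{enumerate}
\end{theorem}

The main result is the answer for arbitrary envelopes.

\begin{theorem}[Arbitrary envelopes]\label{thm2}
Assume \ref{H1}--\ref{H3}.
\begin{enumerate}[(i)]
\item If $\beta>\beta_*$, then $\liminf_{\eps\to0}\Delta(\eps)>0$.
\item If $\beta\le\beta_*$, then
\[
\lim_{\eps\to0}\eps\log\Delta(\eps)=-\frac K2 .
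\]
Here $K>0$ if $\beta<\beta_*$, and $K=0$ if $\beta=\beta_*$.
\end{enumerate}
\end{theorem}

Both kinds of conclusion hold for the original system.

\begin{theorem}[The FHN system]\label{thm3}
Assume \ref{H1}--\ref{H3}. Let $(v,w)$ be the solution of \eqref{FHN} starting at
$P_0$, and let $\tilde v=v-\rho S\sin(\omega t)$.
\begin{enumerate}[(i)]
\item If $\beta>\beta_*$, let $\delta>0$ be a sufficiently small constant. If
$\beta\le\beta_*$, let $\delta=e^{-(K/2+\eta)/\eps}$ with $\eta>0$ fixed. For each
small $\eps$ there are an envelope of duration $O(1/\eps)$ and a frequency
$\omega_0$ such that $\tilde v(t)<0$ for all $t\ge0$, whenever $\omega\ge\omega_0$ and
$|d|\le\delta$.
\item For any $\eps$, any envelope $S$ and any $\delta>\tol_\eps(S)$, there is $d$ with
$|d|\le\delta$ such that $\sup_t\tilde v(t)>\theta$ for all sufficiently large
$\omega$.
\end{enumerate}
\end{theorem}

\begin{remark}
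All three regimes occur for every $\gamma>1/2$. Indeed, \eqref{stab} at $u=0$ is
equivalent to $\beta>1-2\gamma/3$, the remaining hypotheses hold for $\rho^2\ge2$ and
$\theta=0$, and Lemma \ref{lemM} gives
\[
\max\{0,1-2\gamma/3\}<\beta_*<\beta_0 .
\]
The hypotheses also hold for $\gamma=0.8$, $\rho^2=4/3$, $\theta=1$ and
$\beta\ge0.48$. In that case $\beta_*\approx0.512$ and $\beta_0\approx0.527$. As
$\gamma\to\infty$ we have $\beta_*\sim\sqrt3/(2\gamma)$, so $\beta_*/\beta_0\to0$.
\end{remark}

\begin{remark}
The factor $1/2$ in Theorem \ref{thm2} has a geometric meaning. Crossing $J_*$ expands
areas by about $e^{K/\eps}$ at least. A well-chosen envelope divides this expansion
equally between the two directions of the phase plane.
\end{remark}

\begin{remark}
The results concern a point neuron, the limit $\eps\to0$, and worst-case bounded
disturbances. We do not estimate how $\omega_0$ depends on $\eps$. For ramps we
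determine neither the optimal exponent nor the behavior at $\beta=\beta_0$.
\end{remark}

\subsection{Known results}

Averaging was used to explain the effect of HFBS on the FHN model in
\cite{Cubero,Ratas,Weinberg}. The closest work to ours is \cite{CCMMP}, from which we
take the steering problem and the PAS. Theorem \ref{thm1}(i) is a version of their
ramp theorem with a tolerance that is uniform in $\eps$, and is included for
comparison. Paduro, Chaillet and Sigalotti \cite{PCS} study the same averaged system
with general bounded modulations, in connection with temporal interference. Their
criteria for the absence of spiking under slow or arbitrary modulations assume that all
the frozen systems are stable. They also show that a very fast modulation acts like a
constant amplitude. The modulation used here has a period independent of $\eps$ and is
slow enough for the voltage to follow it. We know of no earlier result on the best
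envelope for crossing an unstable window.

It is classical that solutions can follow unstable branches for a long time, and that
small perturbations destroy this behavior \cite{Neishtadt,BER}. Such motions can be
stabilized by feedback \cite{JK}, whereas an envelope is chosen in advance.

Three ideas in our proofs come from elsewhere. Stabilization by an open-loop periodic
signal is the principle of vibrational control \cite{Meerkov}. Weighted areas go back
to Dulac's criterion and were brought to control theory by Rantzer \cite{Rantzer}.
Equalizing growth rates by rotating an expanded direction into a less expanded one is
the device of Ma\~n\'e and Bochi \cite{Bochi}; see also \cite{ACW}. Our contribution is
to find the weights and the envelopes for which the resulting bounds coincide.

\subsection{Organization of the paper}

The argument has three steps.
\begin{itemize}
\item Step 1. Section \ref{sec:frozen} locates the unstable window and establishes the
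algebraic identity that determines $\beta_*$.
\item Step 2. Section \ref{sec:area} bounds the tolerance from above by estimating the
area of a set of perturbed states.
\item Step 3. Section \ref{sec:construction} constructs the amplitudes that give the
lower bounds.
\end{itemize}
Section \ref{sec:proofs} completes the proofs and passes from the PAS to \eqref{FHN}.
One computation is left to the appendix.

\section{The frozen systems}\label{sec:frozen}

From now on we assume \ref{H1}--\ref{H3}. We use the variables $x=-V$ and $y=-W$, so an
action potential means $x<-\theta$. System \eqref{PAS} becomes
\begin{equation}\label{xy}
\dot x=F(x,y,u)-d,\qquad \dot y=\eps\,(x-g(y)),\qquad F=(1-u)x-\frac{x^3}3-y.
\end{equation}
Positive constants $c,C$ may depend on the fixed parameters and on auxiliary choices
made before $\eps$. They never depend on $\eps$, $S$ or $d$.

For large $N$, the rectangle $|x|\le N$, $|y|\le(N+\beta)/\gamma$ is positively
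invariant for all $\eps>0$, $u\in[0,U]$ and $|d|\le1$. Solutions starting at $P_0$
therefore satisfy
\begin{equation}\label{bounded}
|x|+|y|\le C,\qquad |\dot y|\le C\eps .
\end{equation}

For $x>0$ define
\[
h(x,y)=1-\frac{x^2}3-\frac yx,\qquad \varphi(x,y)=\frac{2x^2}3-\frac yx,\qquad
r(y)=\sqrt[3]{3y/2}.
\]
Then $\varphi$ has the sign of $x-r(y)$, and
\begin{equation}\label{basic}
F=x\,(h-u),\qquad \partial_xh=-\frac\varphi x,\qquad \partial_xF=\frac Fx-\varphi .
\end{equation}
When $d=0$, the term $F/x$ is the time derivative of $\log x$. Thus $\varphi$ measures
the contraction in the voltage direction, whatever the amplitude is.

The equilibria with $x>0$ are given by $x=g(y)$ and
\[
u=h(g(y),y)=1-\frac1\gamma-\frac{g(y)^2}3+\frac{\beta}{\gamma g(y)} .
\]
The right-hand side has negative derivative and runs from $+\infty$ to $-\infty$ as
$g(y)$ runs over $(0,\infty)$. Hence there is exactly one such equilibrium
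$(x^e(u),y^e(u))$, it is smooth in $u$, and $y^e$ is strictly decreasing. We write
$(x_0,y_0)$ and $(x_1,y_1)$ for $P_0$ and $P_1$, so that $y_1<y_0$. By \eqref{basic},
the left-hand side of \eqref{stab} equals
\[
b(u):=\varphi(x^e(u),y^e(u)).
\]
So \eqref{stab} fails exactly when $y^e(u)$ belongs to
$J_0=\{y>0:g(y)\le r(y)\}$.

\begin{lemma}[The unstable window]\label{lemwindow}
If $\beta>\beta_0$, then $J_0$ is empty. If $\beta\le\beta_0$, then $J_0=[y_-,y_+]$,
with $y_-<y_+$ when $\beta<\beta_0$, and
\[
\max\{y_1,\,2\beta^3/3\}<y_-\le y_+<y_0<2/3 .
\]
For $y\in J_0$ we have $\ell<g\le r<L$ and $\max_{x>0}h(x,y)<U$.
\end{lemma}

\begin{proof}
The function $r(y)-\gamma y$ is strictly concave on $(0,\infty)$. It attains its
maximum $\beta_0$ where $r^2=1/(2\gamma)$. This gives the form of $J_0$, and shows that
$r_\pm=r(y_\pm)$ satisfy $r_-^2\le1/(2\gamma)\le r_+^2$.

The level $y_\pm$ is the equilibrium level for $u=1-r_\pm^2$. By \ref{H2}, we have
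$1-r_-^2>0$ and $1-r_+^2<U$, so $y_-<y_0$ and $y_1<y_+$. By \ref{H1}, neither $y_0$ nor
$y_1$ lies in $J_0$. Hence $y_1<y_-$ and $y_+<y_0$. Moreover
$y_-=2g(y_-)^3/3>2\beta^3/3$, and $y_0=x_0-x_0^3/3<2/3$ because $x_0>1$.

For $y\in J_0$, the function $h(\cdot,y)$ is positive exactly on $(\ell,L)$. Its
maximum is attained at $r$ and equals $1-r^2\le1-r_-^2$, which is less than $U$ because
$y_->y_1$. Finally, $h(g(y),y)>0$ because $y<y_0$.
\end{proof}

\begin{remark}\label{nowindow}
Assume only \ref{H1}, and suppose that $J_0$ meets $[y_1,y_0]$. Then
$J_0\subset(y_1,y_0)$, so $0<1-r_+^2\le1-1/(2\gamma)\le1-r_-^2<U$. Thus \ref{H2} holds
whenever there is a window to cross.
\end{remark}

The next identity is used in both the upper and the lower bounds.

\begin{lemma}[An affine majorant of the contraction rate]\label{lemM}
For $0<y<2/3$ and $x>0$, with $A=\frac23(2p+L)$,
\begin{equation}\label{identity}
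\varphi(x,y)=A\,(x-M)-\frac{2}{3x}(x-p)^2(L-x).
\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item $\ell<p<M<r<L$.
\item $M$ is strictly concave, the maximum defining $\beta_*$ is attained, and
$\max\{0,1-2\gamma/3\}<\beta_*<\beta_0$.
\item $J_*$ is empty if $\beta>\beta_*$. Otherwise it is a compact interval in
$(y_-,y_+)$, which has positive length exactly when $\beta<\beta_*$.
\item $\kappa$ is well defined, positive and continuous on $(y_-,y_+)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{appendix}. To interpret \eqref{identity}, freeze $y$. The
recovery variable moves towards $y_1$ when the mean of $x$ is below $g(y)$, and voltage
errors decay when the mean of $\varphi$ is positive. A constant $x$ achieves both only
if $g>r$. Alternating between $p$ and $L$ achieves both as soon as $g>M$, and no
distribution of values in $(0,L]$ does better.

\section{An area obstruction}\label{sec:area}

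In this section $\beta<\beta_0$, and $I=[y_a,y_b]$ is a fixed interval with
$y_-<y_a<y_b<y_+$. Given $S$ and $\delta$, a solution of \eqref{xy} is called
\emph{admissible} if it starts at $P_0$ and $|d|\le\delta$. For $0<\eta<\ell(y_a)$ let
\[
D_\eta=\{(x,y):y\in I,\ \ell(y)-\eta\le x\le L(y)+\eta\}.
\]

\subsection{Solutions that do not fire}

\begin{lemma}[Confinement]\label{lemconf}
Given $I$ and $\eta$, there are $\eps_0,\delta_0>0$ with the following property. If
$\eps\le\eps_0$ and an envelope of duration $T$ tolerates some $\delta\le\delta_0$,
then every admissible solution satisfies:
\begin{enumerate}[(i)]
\item $y(t)<y_a$ for all $t\ge T$;
\item $(x(t),y(t))\in D_\eta$ whenever $y(t)\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $V^3/3-(1-U)V$ is convex on $[0,\theta]$. By \ref{H3}, it is at most
$2\beta^3/3<y_-$ there. Hence
\begin{equation}\label{push}
F(x,y,u)\le y_--y\qquad\text{for }-\theta\le x\le0,\ u\in[0,U].
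\end{equation}
For $u=U$ the same bound holds for $x>0$, because
$F(x,y_-,U)=x(h(x,y_-)-U)<0$.

Suppose that $y(t)\ge y_a$ at some $t\ge T$. By \eqref{bounded}, $y$ changes by
$O(\eps)$ on any time interval of fixed length. On such an interval after $t$ we get
$\dot x\le-(y_a-y_-)/2$ as long as $x\ge-\theta$, if $\eps_0$ and $\delta_0$ are small.
So $x$ falls below $-\theta$ in bounded time, a contradiction. This proves (i).

Now let $\hat y=y(t)\in I$. For $x\ge0$ we have $F(x,\hat y,u)\le x-x^3/3-\hat y$. This
is at most $-c$ when $x\le\ell(\hat y)-\eta$ or $x\ge L(\hat y)+\eta$. If
$x(t)\le\ell(\hat y)-\eta$, then \eqref{push} and the preceding argument again give an
action potential.

If $x(t)\ge L(\hat y)+\eta$, we follow the solution backwards. There is enough time to
do so, since $y_0>y_b$ implies $t\ge c/\eps$. In reversed time $x$ increases at a rate
of at least $c/2$, and it violates \eqref{bounded} in bounded time.
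\end{proof}

\subsection{The area estimate}

\begin{proposition}\label{proparea}
Let $\psi(x,y,u)$ and $\Phi(y,u)$ be $C^1$ functions near $D_\eta\times[0,U]$,
independent of $\eps$. Suppose that $\Phi(y_b,u)=0$ and $\Phi(y_a,u)\le-K_1<0$ for all
$u$, and that
\begin{equation}\label{dulac}
\partial_xF+F\,\partial_x\psi+(x-g(y))\,\partial_y\Phi>0
\qquad\text{on }D_\eta\times[0,U].
\end{equation}
Then, for small $\eps$, the bound
\[
\tol_\eps(S)\le C\eps^{-1}e^{-K_1/(2\eps)}
\]
holds for every envelope if $\psi$ and $\Phi$ do not depend on $u$. It holds for every
ramp if they are nondecreasing in $u$.
\end{proposition}

\begin{proof}
Suppose that $S$ tolerates $\delta\in(0,\delta_0]$. It suffices to prove the bound for
this $\delta$, since it then shows that $\delta_0$ is not tolerated for small $\eps$.

\smallskip\noindent{\bf Step 1: a disc of reachable states.}
Let $t_0$ be the supremum of the times at which some admissible solution has
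$y\ge y_b$. Lemma \ref{lemconf}(i) gives $t_0\le T$. Choose an admissible solution and
a time $t_1>t_0-1$ with $y(t_1)\ge y_b$, and put $t_2=t_1+1$. Every admissible solution
has $y<y_b$ from time $t_2$ on.

Let $(\bar x,\bar y)$ continue the chosen solution on $[t_1,t_2]$ with $d=0$. Given a
vector $(\xi_2,\zeta_2)$ of norm at most $\eps$, let $\zeta$ be the cubic polynomial
with
\[
\zeta(t_1)=\dot\zeta(t_1)=0,\qquad \zeta(t_2)=\zeta_2,\qquad
\dot\zeta(t_2)=\eps(\xi_2-\gamma\zeta_2),
\]
and put $\xi=\gamma\zeta+\dot\zeta/\eps$. Then $\xi(t_1)=0$ and $\xi(t_2)=\xi_2$. The
pair $(\bar x+\xi,\bar y+\zeta)$ solves \eqref{xy} with
\[
d=F(\bar x+\xi,\bar y+\zeta,u)-F(\bar x,\bar y,u)-\dot\xi,\qquad
|d|\le C\eps^{-1}|(\xi_2,\zeta_2)|.
\]
So admissible solutions fill a disc $B$ of radius $c\eps\delta$ at time $t_2$. On $B$
we have $y_b-C\eps\le y<y_b$.

\smallskip\noindent{\bf Step 2: growth of a weighted Jacobian.}
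Let each point of $B$ evolve with $d=0$. These solutions are admissible. By Lemma
\ref{lemconf}, each one reaches $y=y_a$ at a finite first time $\tau>t_2$, and it stays
in $D_\eta$ until then.

Let $\mathcal J$ be the Jacobian determinant of the flow from time $t_2$, and let
$m=\exp(\psi+\Phi/\eps)$. Liouville's formula gives, almost everywhere on $[t_2,\tau]$,
\begin{align*}
\frac{d}{dt}\log(m\mathcal J)
&=\partial_xF+F\,\partial_x\psi+(x-g)\,\partial_y\Phi\\
&\quad-\eps\gamma+\dot y\,\partial_y\psi
+\dot u\,\big(\partial_u\psi+\eps^{-1}\partial_u\Phi\big).
\end{align*}
The term containing $\dot u$ is nonnegative in both cases of the statement. The other
two terms on its line are $O(\eps)$. By \eqref{dulac} and compactness, the derivative
is at least some constant $c_1>0$ for small $\eps$. At time $t_2$ we have
$\mathcal J=1$ and $m\ge c$.

\smallskip\noindent{\bf Step 3: summing over exit times.}
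For each integer $n\ge0$, let $B_n\subset B$ be the set where $n<\tau-t_2\le n+1$. At
time $t_2+n$ its image lies in $D_\eta\cap\{y\le y_a+C\eps\}$. There
$m\le Ce^{-K_1/\eps}$, so Step 2 gives $\mathcal J\ge c\,e^{K_1/\eps+c_1n}$. The flow
is injective and $D_\eta$ has finite area. Therefore
\[
\operatorname{area}(B_n)\le Ce^{-K_1/\eps-c_1n}.
\]
Summing over $n$ gives $(\eps\delta)^2\le Ce^{-K_1/\eps}$.
\end{proof}

\subsection{Two weights}

\begin{proposition}[Upper bound for all envelopes]\label{propall}
If $\beta<\beta_*$, then $\limsup_{\eps\to0}\eps\log\Delta(\eps)\le-K/2$.
\end{proposition}

\begin{proof}
Take $I$ in the interior of $J_*$. By strict concavity, $M>g$ on $I$. For $y\in I$ and
$\ell\le x\le L$, identity \eqref{identity} gives
\begin{equation}\label{line1}
-\varphi\ge A(g-x)+A(M-g).
\end{equation}
In particular $\kappa\ge A$. We also have
\begin{equation}\label{line2}
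-\varphi\ge\kappa\,(g-x),\qquad \ell\le x\le L .
\end{equation}
For $x<g$ this is the definition of $\kappa$. For $x\ge g$ it follows from
\eqref{line1} and $\kappa\ge A$.

Fix $s\in(0,1)$, put $k=(1-s)\kappa+sA$, and choose
\[
\psi=-\log x,\qquad \Phi(y)=-\int_y^{y_b}k(y')\,dy'.
\]
By \eqref{basic}, the left-hand side of \eqref{dulac} is $-\varphi-k(g-x)$. By
\eqref{line1} and \eqref{line2}, it is at least $sA(M-g)>0$ for $\ell\le x\le L$. It is
therefore positive on $D_\eta$ for small $\eta$. Apply Proposition \ref{proparea} with
$K_1=\int_Ik$. Then let $s\to0$ and let $I$ exhaust the interior of $J_*$.
\end{proof}

\begin{proposition}[Upper bound for ramps]\label{propramp}
For $y>0$, let $R(y,u)$ be the positive root of $R^3/3-(1-u)R=y$. If $\beta<\beta_0$,
then
\[
\limsup_{\eps\to0}\eps\log\Delta^\uparrow(\eps)
\le-\frac12\int_{y_-}^{y_+}R(y,U)\,dy<0 .
\]
\end{proposition}

\begin{proof}
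At a positive root we have $R^2-(1-u)=2R^2/3+y/R>0$. So $R$ is unique, smooth, and
decreasing in $u$. Hence the functions
\[
\psi=-3\log(x+R(y,u)),\qquad \Phi(y,u)=-\int_y^{y_b}R(y',u)\,dy'
\]
are nondecreasing in $u$ for $y\le y_b$. The factorization
$F=-\frac13(x+R)(x^2-Rx+3y/R)$ gives
\[
\partial_xF+F\,\partial_x\psi=\frac{R^2}3+\frac{2y}R-Rx .
\]
The left-hand side of \eqref{dulac} is therefore
\[
R\Big(\frac R6+\frac R6+\frac{2y}{R^2}-g\Big)\ge R\,(r-g)>0,
\]
by the inequality of arithmetic and geometric means. Apply Proposition \ref{proparea}
with $K_1=\int_IR(y,U)\,dy$, and let $I$ exhaust $(y_-,y_+)$.
\end{proof}

\section{Construction of the envelopes}\label{sec:construction}

\subsection{Trapping near stable equilibria}

When $b(u)>0$, define the parallelogram
\[
\Pi_\sigma(u)=\big\{|y-y^e(u)|\le\sigma,\ \
|b(u)(x-x^e(u))+y-y^e(u)|\le\sigma/2\big\}.
\]

\begin{lemma}[Trapping]\label{lemtrap}
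Let $u(t)$ take values in a fixed compact subinterval of $[0,U]$, possibly a point, on
which $b>0$. For each small $\sigma>0$ there is $c>0$ such that
$\Pi_\sigma(u)\subset\{x\ge c\}$ and the following holds. If $\eps\le c$,
$|\dot u|\le c\eps$ and $|d|\le\sigma/4$, a solution of \eqref{xy} that starts in
$\Pi_\sigma(u(t))$ remains in $\Pi_\sigma(u(t))$. This is still true if a term of size
at most $c\eps$ is added to $\dot y$.
\end{lemma}

\begin{proof}
The inclusion follows from $x^e>0$. Put $\xi=x-x^e$, $\zeta=y-y^e$ and
$\chi=b\xi+\zeta$. On the side $\zeta=\sigma$ we have $\xi<0$, so
$\dot\zeta\le-\eps\gamma\sigma+Cc\eps$. On the side $\chi=\sigma/2$ we have
\[
\dot\chi=b\,\big(-\sigma/2-d+O(\sigma^2)\big)+O(\eps).
\]
Both are negative if we choose first $\sigma$ and then $c$ small. The two opposite
sides are treated in the same way.
\end{proof}

\subsection{Stabilization by modulation}

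We prescribe the voltage and then solve for the amplitude. A \emph{path} is a Lipschitz
function $\bar x>0$ together with a solution of
$\dot{\bar y}=\eps(\bar x-g(\bar y))$. By \eqref{basic}, it solves \eqref{xy} with
$d=0$ and
\begin{equation}\label{ubar}
\bar u=h(\bar x,\bar y)-\dot{\bar x}/\bar x .
\end{equation}
The path is \emph{feasible} if $0\le\bar u\le U$ almost everywhere. Jumps of $\bar u$
are allowed here and are removed in Section \ref{sec:proofs}.

Let $(x,y)$ solve \eqref{xy} with $u=\bar u$ and $|d|\le\delta$. The error
$(\xi,\zeta)=(x-\bar x,y-\bar y)$ satisfies
\begin{equation}\label{error}
\dot\xi=a\xi-\zeta-\bar x\xi^2-\frac{\xi^3}3-d,\qquad
\dot\zeta=\eps(\xi-\gamma\zeta),\qquad
a=\frac{\dot{\bar x}}{\bar x}-\varphi(\bar x,\bar y).
\end{equation}
We denote by $e_0$ the value of $|\xi|+|\zeta|$ at the start of the path.

For $y_1<y<y_0$, let $\Omega_y$ be the component of $\{x>0:0<h(x,y)<U\}$ that contains
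$g(y)$. Since $\partial_xh<0$ near $P_0$, the corresponding set for $y=y_0$ has a
component with right endpoint $x_0$. We call it $\Omega_{y_0}$. We will use three
facts.
\begin{itemize}
\item For $y\in J_0$ we have $\Omega_y=(\ell,L)$, by Lemma \ref{lemwindow}.
\item A compact subset of $\Omega_y$ lies in $\Omega_{y'}$ for all $y'\in(y_1,y_0]$
near $y$. This follows from continuity and, at $y_0$, from $\partial_xh<0$.
\item If $\bar y$ is close to $y$ and $\eps$ is small, then moving $\bar x$ between two
given points of $\Omega_y$ at a small fixed speed is feasible, by \eqref{ubar}. We call
this a \emph{transfer}. It takes bounded time and changes $\bar y$ by $O(\eps)$. A
transfer may also start at $P_0$, because then $h\ge-C\eps$ and
$-\dot{\bar x}/\bar x\ge c$.
\end{itemize}

\begin{definition}
A \emph{profile} at level $y$ is a periodic Lipschitz function $X:\R\to\Omega_y$ such
that $h(X,y)-\dot X/X$ stays in a compact subset of $(0,U)$ and
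\[
\langle X\rangle<g(y),\qquad \langle\varphi(X,y)\rangle>0 .
\]
Here $\langle\cdot\rangle$ denotes the mean over one period.
\end{definition}

A profile at level $y$ is also a profile at all nearby levels in $(y_1,y_0]$.

\begin{lemma}[Existence of profiles]\label{lemprofile}
There is a profile at every level $y\in(y_1,y_0]\setminus J_*$.
\end{lemma}

\begin{proof}
If $y\notin J_0$, then $\varphi(g(y),y)>0$, and a constant slightly below $g(y)$ is a
profile.

If $y\in J_0\setminus J_*$, then $\ell<p<M<g<L$. Choose $\mu\in(0,1)$ such that
$M<\mu p+(1-\mu)L<g$. The last term of \eqref{identity} vanishes at $p$ and at $L$, so
\[
\mu\varphi(p,y)+(1-\mu)\varphi(L,y)=A\,\big(\mu p+(1-\mu)L-M\big)>0 .
\]
Choose $L'<L$ so close to $L$ that $\mu p+(1-\mu)L'<g$ and
$\mu\varphi(p,y)+(1-\mu)\varphi(L',y)>0$. Both $p$ and $L'$ lie in $\Omega_y$. Let $X$
stay at $p$ for a time $\mu P$ and at $L'$ for a time $(1-\mu)P$, moving between them
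at a small fixed speed. For large $P$, this is a profile.
\end{proof}

While $X=L'$, the amplitude \eqref{ubar} is close to zero and errors contract. While
$X=p$, the neuron sits on the repelling branch of the cubic and the recovery variable
advances. This is the modulation announced in Theorem A.

\begin{proposition}[Steering outside $J_*$]\label{propstable}
Fix $y'<y''$ with $[y',y'']\subset(y_1,y_0]\setminus J_*$. Fix a starting point
$(x'',y'')$ that either equals $P_0$ or has $x''\in\Omega_{y''}$. For small $\eps$
there is a feasible path from this point to $(g(y'),y'+O(\eps))$. It has duration at
most $C/\eps$, satisfies $c\le\bar x\le C$, and along it
\[
|\xi|+|\zeta|\le C(e_0+\delta)\qquad\text{whenever }e_0+\delta\le c .
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lemprofile} and compactness, we can divide $[y',y'']$ into finitely many
closed intervals, each having one profile that is valid at all its levels. Treat them
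in decreasing order. On each, transfer $\bar x$ to $X(0)$, where $X$ is the profile of
that interval. Then let $\bar x$ follow $X$ for whole periods, stopping after the first
period that ends with $\bar y$ below the interval. After the last interval, transfer
$\bar x$ to $g(y')$.

The inequalities defining a profile are strict, so this path is feasible for small
$\eps$. Each period lowers $\bar y$ by an amount between $c\eps$ and $C\eps$, and it
contributes at least $c$ to $\int\varphi(\bar x,\bar y)\,dt$. The number of transfers
is fixed. So the duration is at most $C/\eps$, and
\[
\int_s^ta=\log\frac{\bar x(t)}{\bar x(s)}-\int_s^t\varphi(\bar x,\bar y)
\le C-c(t-s),\qquad s\le t .
\]

Let $\xi^*(t)$ and $\zeta^*(t)$ be the suprema of $|\xi|$ and $|\zeta|$ on $[0,t]$.
Variation of constants in \eqref{error} gives, as long as $\xi^*\le1$,
\[
\xi^*\le C\big(e_0+\delta+\zeta^*+(\xi^*)^2\big),\qquad
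\zeta^*(t)\le e_0+\eps\int_0^t\xi^* .
\]
While $\xi^*$ is below a small constant, the quadratic term can be absorbed into the
left-hand side. Since $\eps t\le C$, Gronwall's inequality then gives
$\xi^*+\zeta^*\le C(e_0+\delta)$. If $e_0+\delta$ is small, a continuity argument shows
that this bound holds along the whole path.
\end{proof}

\subsection{Crossing the interval where expansion is unavoidable}

\begin{proposition}[Steering across $J_*$]\label{propcross}
Let $\beta\le\beta_*$ and $\eta>0$. There are an interval
$[y_a,y_b]\subset(y_-,y_+)$, containing $J_*$ in its interior, and a point
$x''\in\Omega_{y_a}$ with the following property. For small $\eps$, any point
$(g(y_b),y_b+O(\eps))$ is joined to $(x'',y_a)$ by a feasible path. This path has
duration at most $C/\eps$, satisfies $c\le\bar x\le C$, and along it
\[
|\xi|+|\zeta|\le e^{-\eta/\eps}\qquad
\text{whenever }e_0+\delta\le e^{-(K/2+25\eta)/\eps}.
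\]
\end{proposition}

\begin{proof}
{\bf Step 1: a family of paths.}
Choose the interval so that $\int_{y_a}^{y_b}\kappa\le K+\eta$. By continuity and
compactness, there are levels $y_b=Y_0>\dots>Y_n=y_a$ and constants $X_1,\dots,X_n$
such that
\[
\ell(y)<X_j<g(y),\qquad \frac{-\varphi(X_j,y)}{g(y)-X_j}<\kappa(y)+\eta
\qquad\text{for }y\in[Y_j,Y_{j-1}].
\]
After refining the partition, we may assume that
$\int_{Y_j}^{Y_{j-1}}(\kappa+\eta)\le\eta$ for every $j$. Put $X_0=g(y_b)$ and
$x''=X_n$. None of these choices depends on $\eps$.

The path consists of $n$ stages. Stage $j$ runs from time $t_{j-1}$ to time $t_j$, with
$t_0=0$, and has four parts.
\begin{enumerate}[(a)]
\item Set $\bar x=(1-s)X_{j-1}+s\,r(\bar y)$, where $s$ goes from $0$ to $1$ at a small
fixed speed.
\item Keep $\bar x=r(\bar y)$ for a waiting time $\tau_j\in[0,N/\sqrt\eps]$.
\item Move from $r(\bar y)$ to $X_j$ in the same way as in (a).
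\item Keep $\bar x=X_j$ until $\bar y=Y_j$.
\end{enumerate}
The constant $N$ and the times $\tau_j$ are chosen below.

During (a)--(c) we have $\bar y=Y_{j-1}+O(N\sqrt\eps)$. The points $X_{j-1}$,
$r(Y_{j-1})$ and $X_j$ lie in $\Omega_{Y_{j-1}}$, and $X_j\in\Omega_y$ for
$y\in[Y_j,Y_{j-1}]$. So the path is feasible for small $\eps$.

In (a) and (c), both the duration and $|a|$ are bounded. In (b), $\varphi=0$ and hence
$a=O(\eps)$. In (d), we have $a=-\varphi\ge c$ and
$\dot{\bar y}=-\eps(g-X_j)\le-c\eps$, so that
\[
\int_{\rm(d)}a\,dt\le\frac1\eps\int_{Y_j}^{Y_{j-1}}(\kappa+\eta)\,dy+O(\eps^{-1/2}).
\]
Put $G(t)=\int_0^t(|a|+\eps\gamma)$. For small $\eps$ we obtain $t_n\le C/\eps$ and
\begin{equation}\label{G}
G(t_j)-G(t_{j-1})\le2\eta/\eps,\qquad G(t_n)\le(K+3\eta)/\eps .
\end{equation}

In the variables $z=(z_1,z_2)=(\xi,\zeta/\sqrt\eps)$, the linear part of \eqref{error}
is
\begin{equation}\label{linear}
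\dot z=\begin{pmatrix}a&-\sqrt\eps\\ \sqrt\eps&-\eps\gamma\end{pmatrix}z .
\end{equation}
Let $Z(t)$ be its fundamental matrix with $Z(0)=\mathrm{Id}$. The off-diagonal part is
skew-symmetric, and the negative part of $a$ has bounded integral. In the Euclidean
operator norm we therefore have
\begin{equation}\label{Z}
\|Z(t)Z(s)^{-1}\|\le e^{G(t)-G(s)}\quad(s\le t),\qquad
c\,e^{G(t)}\le\det Z(t)\le e^{G(t)} .
\end{equation}

\smallskip\noindent{\bf Step 2: protecting one direction during a stage.}
We claim that, for any prescribed vector $z(t_{j-1})\neq0$, the waiting time can be
chosen so that the solution of \eqref{linear} satisfies
\begin{equation}\label{protect}
|z(t_j)|\le e^{C/\sqrt\eps}\,|z(t_{j-1})| .
\end{equation}
The polar angle $\vartheta$ of $z$ obeys
\[
\dot\vartheta=\sqrt\eps-(a+\eps\gamma)\sin\vartheta\cos\vartheta .
\]
It changes by a bounded amount in (a) and (c), and by $\sqrt\eps\,\tau_j+O(\eps\tau_j)$
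in (b). In (d), for small $\eps$,
\begin{equation}\label{barrier}
\dot\vartheta>0\ \text{ at }\vartheta\equiv\pi/2,\qquad
\dot\vartheta<0\ \text{ at }\vartheta\equiv\pi/4\pmod\pi,
\end{equation}
so the angle changes there by at most $\pi$. Thus
\[
|\vartheta(t_j)-\vartheta(t_{j-1})-\sqrt\eps\,\tau_j|\le C_1,
\]
where $C_1$ is independent of $N$ once $\eps$ is small. Take $N=2C_1+\pi$. The path
reaches $Y_j$ transversally, so $\vartheta(t_j)$ is continuous in $\tau_j$. Its range
contains an interval of length $\pi$. We can therefore choose $\tau_j$ such that
$\vartheta(t_j)\equiv\pi/2\pmod\pi$.

Following the angle backwards from $t_j$ and using \eqref{barrier}, we find that
$\vartheta\in[\pi/4,\pi/2]$ modulo $\pi$ throughout (d). Hence $|z_1|\le|z_2|$ and
$|\dot z_2|\le(\sqrt\eps+\eps\gamma)|z_2|$ in (d). This part lasts at most $C/\eps$,
and $|z(t_j)|=|z_2(t_j)|$. Parts (a)--(c) increase $|z|$ by at most a bounded factor.
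This proves \eqref{protect}.

\smallskip\noindent{\bf Step 3: sharing the expansion.}
We choose $\tau_1,\dots,\tau_n$ in order. Let $f$ be a unit vector with
$|Z(t_{j-1})f|=\|Z(t_{j-1})\|$, and let $f^\perp$ be a unit vector orthogonal to it.
Then $|Z(t_{j-1})f^\perp|$ is the smaller singular value, so by \eqref{Z} it is at most
$e^{G(t_{j-1})/2}$. Apply Step 2 to the vector $Z(t_{j-1})f$. With \eqref{G} and
\eqref{Z}, this gives
\[
\|Z(t_j)\|\le|Z(t_j)f|+|Z(t_j)f^\perp|
\le e^{C/\sqrt\eps}\|Z(t_{j-1})\|+e^{2\eta/\eps+G(t_{j-1})/2}.
\]
Since $n$ is fixed and $G$ is increasing, induction yields
$\|Z(t_j)\|\le e^{3\eta/\eps+G(t_j)/2}$ for small $\eps$. Using \eqref{G} and \eqref{Z}
inside each stage, we get $\|Z(t)\|\le e^{5\eta/\eps+G(t)/2}$ for all $t\le t_n$. For
$2\times2$ matrices, $\|Z^{-1}\|=\|Z\|/|\det Z|$. Consequently
\begin{equation}\label{half}
\|Z(t)Z(s)^{-1}\|\le Ce^{10\eta/\eps}\,e^{(G(t)-G(s))/2},\qquad s\le t .
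\end{equation}

\smallskip\noindent{\bf Step 4: the nonlinear error.}
Now let $z=(\xi,\zeta/\sqrt\eps)$ come from the full equation \eqref{error}, and put
$E(t)=\sup_{s\le t}e^{-G(s)/2}|z(s)|$. As long as $|z|\le e^{-11\eta/\eps}$, variation
of constants and \eqref{half} give
\[
E\le C\eps^{-1}e^{10\eta/\eps}\big(e_0+\delta+e^{-11\eta/\eps}E\big).
\]
For small $\eps$, this implies $E\le e^{11\eta/\eps}(e_0+\delta)$. By \eqref{G},
\[
|z|\le e^{(K/2+13\eta)/\eps}(e_0+\delta)\le e^{-12\eta/\eps}.
\]
By continuity this bound holds up to time $t_n$, which proves the proposition.
\end{proof}

\section{From PAS to FHN: proofs of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm1}}

If $\beta>\beta_0$, then $b>0$ on $[0,U]$. Apply Lemma \ref{lemtrap} to
$S(t)=\min\{\lambda t,1\}$ with $\lambda=c\eps/(2U)$. This ramp tolerates $\sigma/4$
for all small $\eps$, which proves (i). Part (ii) is Proposition \ref{propramp}. \qed

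\subsection{Proof of Theorem \ref{thm2}}\label{proof2}

Fix $\sigma$ as in Lemma \ref{lemtrap} for the constant amplitude $u=U$. Choose
$y'>y_1$ so close to $y_1$ that $(g(y'),y')\in\Pi_{\sigma/4}(U)$ and $y'$ lies below
$y_0$ and below $J_0$.

If $\beta>\beta_*$, apply Proposition \ref{propstable} on $[y',y_0]$, starting at
$P_0$, and let $\delta\le\sigma/8$ be a small constant.

If $\beta\le\beta_*$, fix $\eta>0$ and let $\delta=e^{-(K/2+26\eta)/\eps}$. Join three
paths: that of Proposition \ref{propstable} on $[y_b,y_0]$, that of Proposition
\ref{propcross}, and that of Proposition \ref{propstable} on $[y',y_a]$. For small
$\eps$, the errors on them are at most $C\delta$, $e^{-\eta/\eps}$ and
$Ce^{-\eta/\eps}$, respectively.

In both cases we obtain a time $T\le C/\eps$ and a measurable function
$\bar u:[0,T]\to[0,U]$. For every $|d|\le\delta$, the corresponding solution from $P_0$
satisfies $x\ge c$ on $[0,T]$ and lies in $\Pi_{\sigma/2}(U)$ at time $T$.

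Keep $\eps$ fixed. Approximate $\sqrt{\bar u/U}$ in $L^1(0,T)$ by Lipschitz functions
$S:[0,T]\to[0,1]$ with $S(0)=0$ and $S(T)=1$, extended by $1$ after $T$. Then
$US^2\to\bar u$ in $L^1(0,T)$. By \eqref{bounded} and Gronwall's inequality, the
solutions converge uniformly in $t\in[0,T]$ and in $d$. So there is an envelope such
that
\begin{equation}\label{arrive}
x\ge c/2\ \text{ on }[0,T],\qquad (x(T),y(T))\in\Pi_{3\sigma/4}(U)
\qquad\text{for all }|d|\le\delta .
\end{equation}
Lemma \ref{lemtrap} keeps $x$ positive after time $T$. Hence $\Delta(\eps)\ge\delta$.
This proves (i) and, since $\eta$ is arbitrary, the lower bound in (ii).

For $\beta<\beta_*$, the matching upper bound is Proposition \ref{propall}, and $K>0$
by Lemma \ref{lemM}. For $\beta=\beta_*$ we have $K=0$, and it suffices to note that
$\Delta(\eps)\le C$ for $\eps\le1$. Indeed, take a large constant $d>0$. As long as
$t\le1$ and $V\le\theta$, the solution of \eqref{PAS} is bounded independently of $d$
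and $S$. Thus $\dot V\ge d-C$, and $V$ exceeds $\theta$ before time $1$. \qed

\subsection{Proof of Theorem \ref{thm3}}

Here $\eps$, $S$ and $\delta$ are fixed, and implied constants may depend on them. Put
$Q=\rho S\sin(\omega t)$. The pair $(\tilde v,w)$ solves \eqref{PAS} with the
additional term
\begin{equation}\label{osc}
\Big((1-\tilde v^2)Q+u\,\tilde v\cos(2\omega t)-Q^3/3-\rho\dot S\sin(\omega t),\
\ \eps Q\Big)
\end{equation}
on the right-hand side.

Consider a bounded time interval. As long as $(\tilde v,w)$ is within distance $1$ of
$(V,W)$, it is Lipschitz uniformly in $\omega$ and in $|d|\le\delta$. The integral from
$0$ to $t$ of the term containing $\dot S$ tends to zero uniformly in $t$, by the
Riemann--Lebesgue lemma and equicontinuity. The rest of \eqref{osc} is a sum of
uniformly Lipschitz functions multiplied by $\sin(k\omega t)$ or $\cos(k\omega t)$,
with $1\le k\le3$. Integration by parts shows that its integral is $O(1/\omega)$. By
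Gronwall's inequality,
\begin{equation}\label{conv}
(\tilde v,w)\to(V,W)\quad\text{as }\omega\to\infty,
\end{equation}
uniformly on bounded time intervals and in $|d|\le\delta$.

If $\delta>\tol_\eps(S)$, some disturbance with $|d|\le\delta$ gives $V(t)>\theta$ at a
finite time. Then \eqref{conv} proves (ii).

For (i), take the envelope of Section \ref{proof2}, with $\eta/26$ in place of $\eta$.
By \eqref{arrive} and \eqref{conv}, we have $\tilde v<0$ on $[0,T]$ for large $\omega$.
For $t\ge T$, the term \eqref{osc} has the form $H(\tilde v,\omega t)$, where $H$ is
polynomial in its first argument and periodic with mean zero in its second. Let $H_1$
be the primitive of $H$ in the second argument that has mean zero, and set
\[
(\hat x,\hat y)=-(\tilde v,w)+\omega^{-1}H_1(\tilde v,\omega t).
\]
While $(\tilde v,w)$ stays in a fixed bounded set, $(\hat x,\hat y)$ solves \eqref{xy}
with $u=U$, up to terms $O(1/\omega)$ in both equations. For large $\omega$ it lies in
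$\Pi_\sigma(U)$ at time $T$. Since $\delta\le\sigma/8$, Lemma \ref{lemtrap} and a
continuity argument show that it remains there. Therefore
$\tilde v\le-c+O(1/\omega)<0$ for all $t\ge T$. \qed

\appendix
\section{Appendix: Proof of Lemma \ref{lemM}}\label{appendix}

The definition of $p$ gives $L^2+2p^2=3$ and $y=\frac23Lp^2$. Hence
$\varphi=\frac2{3x}(x^3-Lp^2)$. Identity \eqref{identity} now follows from
\[
x^3-Lp^2=(x-p)^2(x-L)+(2p+L)x^2-p(p+2L)x .
\]

\noindent(i) Since $p<1<L$ and $r^3=Lp^2$, we have $p<r<L$ and $p<M$. A direct
computation gives $h(p,y)=(L-p)^2/3>0$, so $p>\ell$. Setting $x=r$ in \eqref{identity}
gives $A(r-M)>0$.

\smallskip\noindent(ii) Use the parameter $q=p/L\in(0,1)$. Then
\[
L^2=\frac3{1+2q^2},\qquad y=\frac23L^3q^2,\qquad M=\frac{Lq(q+2)}{1+2q},
\]
and differentiation gives
\[
\frac{dy}{dq}=\frac{4L^3q(1-q^2)}{3(1+2q^2)}>0,\qquad
\frac{dM}{dq}=\frac{2L(1-q)(1+2q+3q^2)}{(1+2q)^2(1+2q^2)} .
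\]
Therefore
\[
\frac{dM}{dy}=\frac12\cdot\frac{1+2q^2}{(1+2q)^2}\cdot
\Big(3+\frac{1-q}{q(1+q)}\Big).
\]
Both nonconstant factors are positive and strictly decreasing on $(0,1)$. So $dM/dy$
decreases strictly from $+\infty$ to $1/2$.

Since $\gamma>1/2$, the function $M-\gamma y$ has a unique interior maximum. It is
attained at the root $q\in(0,1)$ of
\[
(1+2q^2)(1+2q+3q^2)=2\gamma\,q(1+q)(1+2q)^2 .
\]
The maximum exceeds the limits $0$ and $1-2\gamma/3$ at the two endpoints. It is less
than $\beta_0$ because $M<r$. As $\gamma\to\infty$ we have $q\sim1/(2\gamma)$,
$M\sim2\sqrt3\,q$ and $y\sim2\sqrt3\,q^2$, which gives $\beta_*\sim\sqrt3/(2\gamma)$.

\smallskip\noindent(iii) This follows from the strict concavity of $M$, the inequality
$M<r$, and Lemma \ref{lemwindow}.

\smallskip\noindent(iv) On $(y_-,y_+)$ we have $\ell<g<r$. The quotient
$-\varphi/(g-x)$ is positive and continuous for $\ell\le x<g$. It tends to $+\infty$ as
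$x\to g$, locally uniformly in $y$. Its minimum is therefore attained, positive and
continuous in $y$. \qed

\end{document}
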